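# How Close Is the Nearest Gaussian to a Stochastic Approximation Iterate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian approximation of the rescaled iterates of nonlinear stochastic approximation (SA) in Wasserstein-$p$ distance, for independent or uniformly ergodic Markovian noise. For the step-size $\alpha/(k+K)$, we determine how the rate depends on $\lambda\alpha$, where $\lambda$ is the stability margin of the Jacobian at the root. For smooth operators, the rate $k^{-1/2}$ was known when $\lambda\alpha>1$. We prove that the Gaussian with the correct mean and covariance attains it whenever $\lambda\alpha>2/3$. The rate is $k^{-3(\lambda\alpha-1/2)}$ for $1/2<\lambda\alpha<2/3$, up to logarithms caused by Jordan blocks, and $(\log k)^{-3/2}$ at $\lambda\alpha=1/2$. Matching lower bounds hold against all Gaussians.

For constant and polynomial step-sizes, we obtain the optimal rate without a logarithmic factor, together with a transient whose exponent is sharp for constant step-size. Matching two moments cubes this transient. The main tool is a transport inequality for Gaussian random walks with adapted perturbations.

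## 1 Introduction

Stochastic approximation [RM51] locates a zero $x^*$ of an operator $F:\mathbb R^d\to\mathbb R^d$ from noisy evaluations, through the recursion
$$x_{k+1}=x_k+\alpha_k\big(F(x_k)+M_k\big),\qquad \alpha_k=\alpha/(k+K)^\xi. \tag{1}$$
Let $J$ be the Jacobian of $F$ at $x^*$, and put $\lambda=-\max\operatorname{Re}\operatorname{spec}(J)$. For diminishing step-sizes, the rescaled iterate $y_k=(x_k-x^*)/\sqrt{\alpha_k}$ is asymptotically Gaussian [Fab68]. When $\xi=1$, this requires $\lambda\alpha>1/2$.

Haque, Wang, Zhang and Maguluri [HWZM26] gave a finite-time version. If $F$ is linear near $x^*$ up to an error of order $|x-x^*|^{1+\delta}$, their main theorem states that
$$W_1(y_k,\Sigma_k^{1/2}Z)\le O(\alpha_k^{\delta/2})+O\big(\sqrt{\alpha_k}\log(1/\alpha_k)\big)+\text{transient}, \tag{2}$$
where $Z$ is standard Gaussian and $\Sigma_k$ is defined recursively. For $\xi=1$, their hypotheses force $\lambda\alpha>4$. They leave open how the rate depends on $\alpha$, and they note that their transient exponent is not sharp.

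Zhang and Xie [ZX26a] have since obtained the rate $k^{-1/2}$ in $W_p$, with Markovian noise, when $\xi=\delta=1$ and $\lambda\alpha>1$. They also showed that the threshold $1$ cannot be lowered for the centered limiting Gaussian. Their obstruction is a bias, and a biased iterate may still be nearly Gaussian. This leads to the question:

*How far is an SA iterate from the whole family of Gaussian laws?*

### 1.1 Early Errors and Normality of Stochastic Approximation

Take $\xi=1$ and $\theta=\lambda\alpha-1/2>0$. Between times $j$ and $2j$, the rescaled iterate departs from a Gaussian recursion by about $j^{-\delta/2}$. By time $k$, this error has been damped by the factor $(j/k)^\theta$. A coupling argument adds up the damped errors and gives the rate $k^{-\min(\theta,\delta/2)}$.

However, the error depends only on the noise up to time $2j$. That noise has been damped by the same factor, and the later noise smooths both. We show that the error changes the $r$-th cumulant only by $j^{-\delta/2}(j/k)^{r\theta}$, and that $W_p$ inherits this gain once the lower moments are matched.

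### 1.2 Main Contributions

**Phase diagram at $\xi=1$:** Theorem 4.1 covers every $\lambda\alpha\ge1/2$. The rate $k^{-\delta/2}$ holds above the threshold $\lambda\alpha=1/2+\delta/6$. Below it, the exponent is three times that of any centered Gaussian in the worst case.

**A two-sided bound for each instance:** For $\xi=1$ and $\lambda\alpha>1/2$, the distance to the nearest Gaussian is comparable to finitely many cumulants of the iterate, up to $O(k^{-\delta/2})$ (Corollary 4.2).

**Sharp transient:** Theorem 4.3 removes the logarithm from (2) under the same moment assumptions. It also raises the transient exponent from at most $\min(\lambda/4,3\gamma/4)$ to any number below $\min(\lambda,2\gamma)$, where $\gamma$ is the global drift rate.

**Lower bounds against every Gaussian:** Proposition 4.4 matches our rates for all $\xi$ and $\delta$, even with Gaussian noise.

## 2 Related Literature

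**Finite-time normality of SA:** The closest works are [HWZM26], [ZX26a] and Kong and Srikant [KS26]. All three use centered Gaussian targets. The last two treat $\delta=1$ in $W_p$, with moment bounds on the iterates as a hypothesis of their general theorems. The framework of [KS26] also allows chains that are not uniformly ergodic, which ours does not.

Our results for the centered target overlap with these works when $\delta=1$. In particular, [ZX26a] already has rates without logarithms, and bias examples for $1/2<\lambda\alpha\le1$. We use its central limit theorem for weighted Markov sums as an input. Steady states at constant step-size are studied in [ZX26b, Seo26].

**Phase transitions in related models:** The qualitative transition at $\lambda\alpha=1/2$ is classical [MR73, Zha16]. For Pólya urns, Janson [Jan04] conjectured the exponent that corresponds to $\min(1/2,3\theta)$, and Kuntschik and Neininger [KN17] studied it for two colors. Rates for the elephant random walk appear in [DFHM23, MT26]. These models have linear drift, and their results do not cover (1).

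**Gaussian smoothing:** The gain from matched moments goes back to Zolotarev's ideal metrics. Chen and Niles-Weed [CNW22] established it in Wasserstein distance for two fixed laws under heavy smoothing. Smoothing lemmas also underlie the martingale bounds of [FKS26, Bon26]. Our Theorem 6.1 permits arbitrary adapted errors on many scales. Its proof combines Lindeberg telescoping, hypercontractivity [Nel73] and a transport bound of Peyre and Ledoux [Pey18, Led17]. We remove Markovian dependence by the Poisson equation method [BMP90].

## 3 Problem Setup

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. Further, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $W_p(X,Y)$ is the infimum of $\|X-Y\|_p$ over all couplings. The $l$-th cumulant tensor is $\kappa_l$. Gaussian laws may be degenerate.

**Assumption 1.** There are a differentiable function $\Phi$ and constants $\gamma,L>0$ such that $L^{-1}|x|^2\le\Phi(x)\le L|x|^2$ and
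$$\langle\nabla\Phi(x-x^*),F(x)\rangle\le-2\gamma\Phi(x-x^*),\qquad \Phi(x+v)\le\Phi(x)+\langle\nabla\Phi(x),v\rangle+\tfrac L2|v|^2.$$

**Assumption 2.** $F$ is Lipschitz. Near $x^*$ it satisfies $|F(x)-J(x-x^*)|\le L|x-x^*|^{1+\delta}$, where $\delta\in(0,1]$ and $\lambda>0$.

Let $m$ be the largest size of a Jordan block of $J$ whose eigenvalue has real part $-\lambda$.

**Assumption 3.** Let $2\le q\le\bar q$, and let $(\mathcal F_k)$ be a filtration. The point $x_0$ is $\mathcal F_0$-measurable, with $D:=\|x_0-x^*\|_q<\infty$. The noise is $M_k=A_k+g(x_k,w_k)$, where $A_k$ and $w_k$ are $\mathcal F_{k+1}$-measurable, and the following hold.

1. $\mathbb E[A_k\mid\mathcal F_k]=0$ and $\mathbb E[|A_k|^q\mid\mathcal F_k]\le L|x_k-x^*|^q$.
2. The sequence $(w_k)_{k\ge-1}$ takes values in a standard Borel space. Given $\mathcal F_k$, the law of $w_k$ is $P(w_{k-1},\cdot)$. The kernel $P$ is uniformly ergodic, with invariant law $\pi$.
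3. Each $g(\cdot,w)$ is $L$-Lipschitz, and $\int g(x,\cdot)\,d\pi=0$. The function $b=g(x^*,\cdot)$ satisfies $\sup_w(P|b|^{\bar q})(w)<\infty$.
4. The long-run covariance $\Sigma_b=\lim_n n^{-1}\operatorname{Cov}_\pi\big(\sum_{k<n}b(w_k)\big)$ is positive definite.

For $s\ge1$, **condition $\mathbf M(s)$** means that $q\ge(1+\delta)s$ and that one of the following holds:

- $\bar q>2\max(s,2)$;
- $s=1$, $\bar q\ge3$ and $P(w,\cdot)\equiv\pi$.

*Remark.* The setting of [HWZM26] is $P(w,\cdot)\equiv\pi$, $g(x,w)=b(w)$, $q=2$ and $\bar q=3$. It satisfies $\mathbf M(1)$. Their proofs also use positive definiteness of $\Sigma_b$.

**Assumption 4.** $\alpha_k=\alpha/\bar k^{\,\xi}$, where $\bar k=k+K$, $K\ge2$ and $\xi\in[0,1]$. The first step $\alpha_0\le1$ is sufficiently small. Thus $\alpha$ is small if $\xi=0$, and $K$ is large if $\xi>0$.

The threshold for $\alpha_0$ and the constants $c,C>0$ may depend on the model and on the exponents in each statement. If $\xi>0$, they may also depend on $\alpha$ and $\xi$. Unless stated otherwise, they do not depend on $k$, $K$ or the law of $x_0$. We write $t_k=\sum_{j<k}\alpha_j$.

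## 4 Normality of Stochastic Approximation

The covariance sequence of [HWZM26] is
$$\Sigma_0=\mathbb E[y_0y_0^T],\qquad \Sigma_{k+1}=B_k\Sigma_kB_k^T+\alpha_k\Sigma_b,\qquad B_k=I+\alpha_kJ+\frac{\xi}{2\bar k}I.$$
For $k\ge1$, put $\bar y_k=\Sigma_k^{-1/2}y_k$. When $\xi=1$ and $\lambda\alpha>1/2$, both $\Sigma_k$ and $\Sigma_k^{-1}$ are bounded, so this normalization only changes constants. We consider three Gaussians,
$$\mathcal N_k^{(1)}=\mathcal N(0,I),\qquad \mathcal N_k^{(2)}=\mathcal N(\mathbb E\bar y_k,I),\qquad \mathcal N_k^{(3)}=\mathcal N(\mathbb E\bar y_k,\operatorname{Cov}\bar y_k).$$
The first is the target in (2), in the new coordinates. The mismatch in the first $j$ moments is
$$\mathsf M_j(X,X')=\sum_{l=1}^j\big|\mathbb EX^{\otimes l}-\mathbb EX'^{\otimes l}\big|.$$

**Theorem 4.1.** Let $r\ge1$ be an integer and let $p\ge1$, with $p>1$ if $r\ge2$. Put $s=rp$, and suppose that Assumptions 1–4 and $\mathbf M(s)$ hold. Define $\epsilon_k^{(r)}$ for $k\ge1$ as follows.

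1. When $\xi\in[0,1)$, fix $0<\mu<\min\{\lambda,\,q\gamma/((1+\delta)s)\}$, assume $t_k\ge1$, and set
$$\epsilon_k^{(r)}=\alpha_k^{\delta/2}+\tau_k^r,\qquad \tau_k=(D+D^{q/s})\,\alpha_k^{-1/2}e^{-\mu t_k}.$$
2. When $\xi=1$, assume $\theta:=\lambda\alpha-1/2\ge0$ and $2\gamma\alpha q>(1+\delta)s$, and set
$$\epsilon_k^{(r)}=\begin{cases}\bar k^{-\delta/2},& r\theta>\delta/2,\\ \bar k^{-\delta/2}(\log\bar k)^{r(m-1)+1},& r\theta=\delta/2,\\ \bar k^{-r\theta}(\log\bar k)^{r(m-1)},&0<r\theta<\delta/2,\\ (\log\bar k)^{-r/2},&\theta=0.\end{cases}$$
In this case $C$ may also depend on $K$ and $D$.

If $r\le3$, then
$$W_p(\bar y_k,\mathcal N_k^{(r)})\le C\epsilon_k^{(r)}. \tag{3}$$
If $r\ge3$, then for every Gaussian $\mathcal N$,
$$W_p(\bar y_k,\mathcal N)\le C\big(\mathsf M_{r-1}(\bar y_k,\mathcal N)+\epsilon_k^{(r)}\big). \tag{4}$$

Bounds in $W_1$ for $r\ge2$ follow by taking $p$ slightly above $1$. The condition $2\gamma\alpha q>(1+\delta)s$ is automatic when $\gamma\alpha>1/2$. It can also be met for every $\gamma>0$ when Assumption 3 holds for all $q$. In that case only the local quantity $\lambda\alpha$ matters.

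For $\xi=\delta=m=1$, the bound (3) reads as follows.

| Gaussian | Rate $k^{-1/2}$ holds for | Rate between $1/2$ and that threshold | Rate at $\lambda\alpha=1/2$ |
|---|---|---|---|
| centered | $\lambda\alpha>1$ | $k^{-\theta}$ | $(\log k)^{-1/2}$ |
| correct mean | $\lambda\alpha>3/4$ | $k^{-2\theta}$ | $(\log k)^{-1}$ |
| correct mean and covariance | $\lambda\alpha>2/3$ | $k^{-3\theta}$ | $(\log k)^{-3/2}$ |

At each threshold the rate is $k^{-1/2}\log k$. If $y_k$ has a symmetric law, then (4) with $r=4$ lowers the last threshold to $5/8$.

### 4.1 Distance to the nearest Gaussian

Taking $r$ large in (4) gives a statement about each individual instance.

**Corollary 4.2.** In case 2 of Theorem 4.1, let $p\ge2$, $r\ge3$ and $r\theta>\delta/2$. Then, up to constant factors in both directions,
$$\inf_{\mathcal N\text{ Gaussian}}W_p(y_k,\mathcal N)+\bar k^{-\delta/2}\;\asymp\;\sum_{l=3}^{r-1}|\kappa_l(y_k)|+\bar k^{-\delta/2}.$$

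### 4.2 Decay of the initial error

For the centered target, we can enlarge the range of $\mu$ and keep the dependence on $x_0$ explicit for every $\xi$.

**Theorem 4.3.** Let $p\ge1$, and suppose that Assumptions 1–4 and $\mathbf M(p)$ hold. Fix $0<\mu<\min(\lambda,q\gamma/p)$. If $\xi=1$, assume also that $\mu\alpha>(1+\delta)/2$. Then for all $k\ge1$,
$$W_p(y_k,\Sigma_k^{1/2}Z)\le C\alpha_k^{\delta/2}+C(D+D^{q/p})\,\alpha_k^{-1/2}e^{-\mu t_k}. \tag{5}$$

To compare with (2), take $p=1$ and $q=2$. The constant $\iota_V$ of [HWZM26] is $1/(4|V|)$, where $JV+VJ^T+I=0$. Testing this equation on a left eigenvector of $J$ gives $\iota_V\le\lambda/2$. Hence their transient exponent $\min(\iota_V/2,3\gamma/4)$ is at most $\min(\lambda/4,3\gamma/4)$. Their conditions for $\xi=1$ are $\iota_V\alpha>2$ and $3\delta\gamma\alpha>2$, and these imply $\alpha\min(\lambda,2\gamma)>(1+\delta)/2$. So Theorem 4.3 applies in all three cases of their theorem.

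### 4.3 Lower bounds on the convergence rate

Let $\mathfrak G_1$ be the set of centered Gaussians, $\mathfrak G_2$ the set of Gaussians with identity covariance, and $\mathfrak G_3$ the set of all Gaussians.

**Proposition 4.4.** Fix $\delta\in(0,1]$ and $\lambda>0$.

1. For each schedule in Assumption 4, there is a scalar instance with i.i.d. standard Gaussian noise that satisfies Assumptions 1–3 for all $q,\bar q$ and has the following property. For $r=1,2,3$ and all large $k$,
$$\inf_{\mathcal N\in\mathfrak G_r}W_1(\bar y_k,\mathcal N)\ge c\begin{cases}\alpha_k^{\delta/2},&\xi<1,\\ \epsilon_k^{(r)},&\xi=1,\ \lambda\alpha\ge1/2,\\ 1,&\xi=1,\ \lambda\alpha<1/2.\end{cases}$$
For $\xi=1$, the constant $c$ may depend on $K$.
2. Let $\xi=0$ and $0<\gamma\le\lambda$. There is a scalar model with these parameters for which (5) fails whenever $\mu>\min(\lambda,q\gamma/p)$.

The examples have $m=1$. We do not claim that the logarithmic powers for $m\ge2$ are optimal.

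The Gaussians $\mathcal N_k^{(2)}$ and $\mathcal N_k^{(3)}$ use true moments of the iterate, and some information of this kind is necessary. For $\xi=1$ and $\theta>0$, the example in part 1 and its mirror image share $J$, $\Sigma_b$ and the law of $x_0$. Yet the means of their rescaled iterates differ by order $\epsilon_k^{(1)}$.

## 5 Applications

### 5.1 Tail bounds for the rescaled iterate

**Corollary 5.1.** In Theorem 4.1, let $r\le3$, and suppose that $\epsilon=\epsilon_k^{(r)}$ is below a small constant. For every unit vector $u$ and every $a\in\mathbb R$,
$$\Big|\mathbb P(\langle\bar y_k,u\rangle>a)-\mathbb P(\langle\mathcal N_k^{(r)},u\rangle>a)\Big|\le\frac{C\epsilon^{p/(p+1)}}{(1+|a|)^p}.$$

For $\xi=\delta=1$, $r=3$ and $\lambda\alpha>2/3$, the error is $O(k^{-p/(2p+2)}a^{-p})$. The corresponding bound in [HWZM26] is $\tilde O(k^{-1/4}/a)$, under fewer moments.

### 5.2 Stochastic gradient descent

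Let $F=-\nabla f$, where $f$ is strongly convex with Lipschitz gradient and Hessian. Assumptions 1 and 2 hold with $\Phi(x)=|x|^2$, $\delta=m=1$ and $\lambda=\lambda_{\min}(\nabla^2f(x^*))$. If Assumption 3 holds for all $q$, the table in Section 4 applies in every $W_p$, however small the global convexity constant is.

## 6 Perturbed Gaussian Walks and Their Connection to SA

### 6.1 Normality of a perturbed walk

Let $\mathcal G_{-1}\subset\dots\subset\mathcal G_N$ be a filtration. We call $(G_n,E_n)_{n=0}^N$ a *perturbed Gaussian walk* if $G_n,E_n\in\mathbb R^d$ are $\mathcal G_n$-measurable and each $G_n$ is a centered Gaussian independent of $\mathcal G_{n-1}$. The error $E_n$ need not be centered, and it may depend on $G_n$.

**Theorem 6.1.** Let $r\ge2$ be an integer and $p>1$. For a perturbed Gaussian walk, put $Y=\sum_n(G_n+E_n)$ and $\Gamma_n=\sum_{l\le n}\operatorname{Cov}G_l$, and assume $\Gamma_N=I$. Define
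$$e_n=\|E_n\|_{rp},\qquad \bar e=\sum_ne_n,\qquad \sigma_n=|\Gamma_n|^{1/2},\qquad \eta_r=\sum_ne_n\sigma_n^{r-1}+\bar e^{\,r}.$$
Let $\mathcal N$ be any Gaussian, with covariance $I$ if $r=2$. Then
$$W_p(Y,\mathcal N)\le C(d,p,r)\big(\mathsf M_{r-1}(Y,\mathcal N)+\eta_r\big).$$

The direct coupling only gives $W_p(Y,Z)\le\bar e$. The theorem discounts each error by a power of the standard deviation accumulated when that error was made.

### 6.2 The walk associated with SA

Put $\Psi_{j,k}=B_{k-1}\cdots B_j$ and $\Psi_{k,k}=I$. Define a grid by $k_0=0$ and $k_n=\min\{j:t_j\ge t_{k_{n-1}}+1\}$. Given $k\ge1$, choose $N$ with $k_{N-1}<k\le k_N$, and then reset $k_N=k$. Let $Y_j$ denote the corrected version of $y_j$ defined in Appendix A.2. For i.i.d. $w_j$, it equals $y_j$.

**Proposition 6.2.** Suppose that Assumptions 1–4 and $\mathbf M(s)$ hold. On an extension of the probability space, there is a perturbed Gaussian walk such that
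$$y_k=\sum_{n=0}^N\Psi_{k_n,k}(G_n+E_n),\qquad \operatorname{Cov}\Big(\sum_{l\le n}\Psi_{k_l,k_n}G_l\Big)=\Sigma_{k_n}.$$
Moreover, $\|E_0\|_s\le C(D+\alpha_0)/\sqrt{\alpha_0}$. For $n\ge1$ and $i=k_{n-1}$,
$$\|E_n\|_s\le C\alpha_i^{\delta/2}\big(1+\|Y_i\|_{(1+\delta)s}\big)^{1+\delta}. \tag{6}$$

## 7 Proof Sketch

**Blocks.** Like [HWZM26], we compare SA with a discrete Ornstein–Uhlenbeck recursion. We do so separately on each block of the grid, and we couple the noise of each block to a fresh Gaussian. This makes each error independent of all later Gaussian increments.

**Moments.** The Lyapunov function gives decay at rate $\gamma$ in $L^q$. Each use of the local expansion of $F$ multiplies the rate by $1+\delta$ and divides the integrability exponent by $1+\delta$. Iterating gives any rate below $\min(\lambda,q\gamma/s)$ in $L^s$.

**Smoothing.** We discard the errors that are late or large. The remaining sum has a density with respect to the Gaussian measure, which we telescope over the blocks. Its Hermite components of degree below $r$ are controlled by $\mathsf M_{r-1}$. Hypercontractivity bounds the rest by $\eta_r$, and a transport inequality converts this into a bound on $W_p$.

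## 8 Conclusion and Future Work

For step-size $\alpha/(k+K)$, the nearest Gaussian achieves the rate $k^{-\delta/2}$ when $\lambda\alpha>1/2+\delta/6$, and this threshold cannot be lowered. Three questions remain.

1. **Constants:** We have not tracked the dependence on $d$ and $p$, which moderate deviation bounds would require.
2. **Noise:** We have not optimized $\mathbf M(s)$, and we do not treat chains that are only geometrically ergodic.
3. **Inference:** It would be useful to estimate the two moments in $\mathcal N_k^{(3)}$ from data without losing the rate.

## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 6.1

Put $\bar p=\max(p,2)$ and $\rho_0=(\bar p-1)^{-1/2}$. In this subsection, $L^2$ and $L^{\bar p}$ refer to the standard Gaussian measure $\mathbb G$. Let $\mathsf T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$. This operator multiplies Hermite polynomials of degree $l$ by $\rho^l$. Nelson's theorem [Nel73] states that $\|\mathsf T_{\rho_0}f\|_{L^{\bar p}}\le\|f\|_{L^2}$.

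For a probability density $f$, [Led17, Theorem 2] states that $W_{\bar p}(f\mathbb G,\mathbb G)\le\bar p\,\|\nabla\mathcal L^{-1}(f-1)\|_{L^{\bar p}}$. Here $\mathcal L$ is the Ornstein–Uhlenbeck generator, so that $-\mathcal L^{-1}h=\int_0^1\mathsf T_\rho h\,d\rho/\rho$ for centered $h$. Gaussian integration by parts gives $|\nabla\mathsf T_\rho h|\le\rho(1-\rho^2)^{-1/2}(\mathsf T_\rho h^2)^{1/2}$. Hence
$$W_p(f\mathbb G,\mathbb G)\le\tfrac\pi2\,\bar p\,\|f-1\|_{L^{\bar p}}. \tag{7}$$

**Step 1: a kernel estimate.** For a symmetric matrix $Q$ with $|Q|<1$, let $\mathsf L(u,Q)$ be the density of $\mathcal N(u,I-Q)$ with respect to $\mathbb G$. Let $\Pi$ be the orthogonal projection onto Hermite degrees at least $r$. It is bounded on $L^{\bar p}$, since $I-\Pi$ projects onto finitely many polynomials. We claim that for $|Q|\le\rho_0^2/4$ and $j\in\{0,1\}$,
$$\|\Pi\nabla_u^j\mathsf L(u,Q)\|_{L^{\bar p}}\le C\big(|u|+|Q|^{1/2}\big)^{r-j}e^{2|u|^2/\rho_0^2}. \tag{8}$$

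If $|Q|\le1/4$, then $(I-Q)^{-1}\succeq\frac45I$. Using $|z|^2\le\frac65|z-u|^2+6|u|^2$, we get
$$\mathsf L(u,Q)(z)^2e^{-|z|^2/2}\le Ce^{-|z-u|^2/5+3|u|^2}.$$
Also $|\nabla_u\mathsf L|\le\frac43|z-u|\mathsf L$. Therefore $\|\nabla_u^j\mathsf L(u,Q)\|_{L^2}\le Ce^{2|u|^2}$.

If $X$ has density $f$ with respect to $\mathbb G$ and $Z$ is independent of $X$, then $\rho X+\sqrt{1-\rho^2}Z$ has density $\mathsf T_\rho f$. It follows that
$$\nabla_u^j\mathsf L(u,Q)=\rho^{-j}\,\mathsf T_\rho\big[(\nabla_u^j\mathsf L)(u/\rho,Q/\rho^2)\big].$$
For $\rho\le\rho_0$, the operator $\Pi\mathsf T_\rho=\mathsf T_{\rho_0}\Pi\mathsf T_{\rho/\rho_0}$ has norm at most $(\rho/\rho_0)^r$ from $L^2$ to $L^{\bar p}$. Choose $\rho=\min\{\rho_0,2(|u|+|Q|^{1/2})\}$. Then $|Q|/\rho^2\le1/4$ and $|u|/\rho\le\max(1/2,|u|/\rho_0)$, which proves (8). The case $(u,Q)=(0,0)$ follows by letting $\rho\to0$.

**Step 2: reduction to a standard target.** Write $\mathcal N=\mathcal N(v,\Lambda)$ and $\varepsilon=\mathsf M_{r-1}(Y,\mathcal N)+\eta_r$. We always have $\|Y\|_p+\|\mathcal N\|_p\le C(1+\varepsilon)$. So we may assume that $\varepsilon$ is below a small constant. Since $|\mathbb EY|\le\bar e$, we then have $|v|\le2\varepsilon^{1/r}$.

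Put $\bar G_n=\sum_{l\le n}G_l$. Independence gives $\mathbb E[E_n\bar G_N^T]=\mathbb E[E_n\bar G_n^T]$. For $r\ge3$, Hölder's inequality yields
$$|\mathbb EYY^T-I|\le C\sum_ne_n\sigma_n+\bar e^{\,2}\le C\bar e^{\frac{r-2}{r-1}}\Big(\sum_ne_n\sigma_n^{r-1}\Big)^{\frac1{r-1}}+\bar e^{\,2}\le C\eta_r^{2/r}. \tag{9}$$
Thus $|\Lambda-I|\le C\varepsilon^{2/r}$. For $r=2$, we have $\Lambda=I$ by assumption.

Replace $Y$ by $\Lambda^{-1/2}(Y-v)$. Treat the shift as an additional first step, with zero Gaussian part and error $-\Lambda^{-1/2}v$. We keep the same notation for the new walk, so that $\Gamma_0=0$. With $\Delta=I-\Gamma_N$, we have
$$\sum_ne_n\sigma_n^{r-1}+\bar e^{\,r}+|\Delta|^{r/2}+\mathsf M_{r-1}(Y,Z)\le C\varepsilon. \tag{10}$$
It remains to prove that $W_p(Y,Z)\le C\varepsilon$.

**Step 3: truncation.** Choose $0<c_0\le\rho_0^2/8$ so small that $\|e^{4|G|^2/\rho_0^2}\|_{p/(p-1)}\le2$ for every centered Gaussian $G$ with $|\operatorname{Cov}G|\le c_0$. We may assume that $\bar e\le1$ and $|\Delta|\le c_0$. Let $n_*$ be the last index with $\sigma_n^2\le c_0$, and set
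$$V_n=\sum_{l\le n}|E_l|,\qquad E_n'=E_n\mathbf 1\{n\le n_*,\,V_n\le1\},\qquad Y'=\sum_n(G_n+E_n').$$
Then $\sum_n|E_n'|\le1$ and
$$|Y-Y'|\le\sum_{n>n_*}|E_n|+V_N\mathbf 1\{V_N>1\}.$$
By (10), $\sum_{n>n_*}e_n\le C\varepsilon$. For $1\le l\le r$ we have $V_N^l\mathbf 1\{V_N>1\}\le V_N^r$, and $\|V_N^r\|_p\le\bar e^{\,r}$. Hence
$$\|Y-Y'\|_p+\mathbb E|Y-Y'|^l\le C\varepsilon,\qquad 1\le l<r.$$
All moments of $Y'$ are bounded, because $|Y'|\le|\bar G_N|+1$. Moreover,
$$|Y^{\otimes l}-Y'^{\otimes l}|\le C|Y-Y'|\,|Y'|^{l-1}+C|Y-Y'|^l.$$
Since $p>1$, Hölder's inequality and (10) give $\mathsf M_{r-1}(Y',Z)\le C\varepsilon$.

**Step 4: telescoping.** Put $U_n=\sum_{l\le n}(G_l+E_l')$ and $Q_n=\Delta+\Gamma_n$, with $U_{-1}=0$ and $Q_{-1}=\Delta$. For $n\le n_*$ we have $|Q_n|\le\rho_0^2/4$. The vector $Y'-U_{n_*}$ has law $\mathcal N(0,I-Q_{n_*})$ and is independent of $U_{n_*}$. So $Y'$ has density $f=\mathbb E\mathsf L(U_{n_*},Q_{n_*})$ with respect to $\mathbb G$.

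Gaussian convolution gives $\mathbb E\mathsf L(U_{n-1}+G_n,Q_n)=\mathbb E\mathsf L(U_{n-1},Q_{n-1})$. Therefore
$$f=\mathsf L(0,\Delta)+\sum_{n\le n_*}\mathbb E\big[\mathsf L(U_n,Q_n)-\mathsf L(U_n-E_n',Q_n)\big].$$
Every point $u$ on the segment from $U_n-E_n'$ to $U_n$ satisfies $|u|\le|\bar G_n|+\min(1,V_N)$. Apply $\Pi$ to the $n$-th summand and integrate (8) along this segment. The $L^{\bar p}$ norm of the result is at most
$$C\,\mathbb E\Big[|E_n|\big(|\bar G_n|+V_N+|Q_n|^{1/2}\big)^{r-1}e^{4|\bar G_n|^2/\rho_0^2}\Big]\le Ce_n\big(\sigma_n+\bar e+|\Delta|^{1/2}\big)^{r-1}.$$
Here we used Hölder's inequality with exponents $rp$, $rp/(r-1)$ and $p/(p-1)$. By (8), the term $\mathsf L(0,\Delta)$ contributes at most $C|\Delta|^{r/2}$. Summing and using (10) gives $\|\Pi f\|_{L^{\bar p}}\le C\varepsilon$.

Finally, $f-1-\Pi f$ is a polynomial of degree below $r$. Its Hermite coefficients are bounded by $C\mathsf M_{r-1}(Y',Z)$. Thus $\|f-1\|_{L^{\bar p}}\le C\varepsilon$. Inequality (7) and Step 3 complete the proof. ∎

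### A.2 Proof of Proposition 6.2

From now on, take $x^*=0$. Write $\|\cdot\|_{q|i}$ for the $L^q$ norm conditional on $\mathcal F_i$.

**Step-sizes.** Put $\chi=\xi/(\alpha K^{1-\xi})$ and $\chi_\infty=\mathbf 1_{\xi=1}/\alpha$. Then $\chi=\chi_\infty$ for $\xi\in\{0,1\}$, and $\chi\to\chi_\infty$ as $K\to\infty$ otherwise. Since $\xi/\bar l\le\chi\alpha_l$, we have $\alpha_j\le\alpha_ke^{\chi(t_k-t_j)}$ for $j\le k$. Consequently, for fixed $\beta\ge0$ and $a>\beta\chi_\infty$,
$$\sum_{j<k}\alpha_j^{1+\beta}e^{-a(t_k-t_j)}+\sum_{n:\,k_n\le k}\alpha_{k_n}^\beta e^{-a(t_k-t_{k_n})}\le C\alpha_k^\beta. \tag{11}$$

For each $0<\lambda_1<\lambda$, there is a norm with $|I+hJ|_*\le1-\lambda_1h$ for small $h\ge0$. Hence
$$|\Psi_{j,k}|_*\le\psi_{j,k}:=\exp\sum_{l=j}^{k-1}\Big(-\lambda_1\alpha_l+\frac{\xi}{2\bar l}\Big)\le2\sqrt{\alpha_j/\alpha_k}\,e^{-\lambda_1(t_k-t_j)}. \tag{12}$$
Call $[i,j]$ a *window* if $t_j-t_i\le2$. Within a window, the step-sizes are comparable, and the matrices $\Psi$ and their inverses are bounded. In particular, $\Sigma_k\succeq c\min(1,t_k)I$.

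**The corrected iterate.** Let $\hat g(x,\cdot)=\sum_{l\ge1}P^lg(x,\cdot)$. By Assumption 3, $|\hat g(x,w)|\le C(1+|x|)$, and $\hat g$ is Lipschitz in $x$ uniformly in $w$. Also $P(g+\hat g)=\hat g$. Define
$$\zeta_k(x)=g(x,w_k)+\hat g(x,w_k)-\hat g(x,w_{k-1}),\qquad X_k=x_k+\alpha_k\hat g(x_k,w_{k-1}),\qquad Y_k=X_k/\sqrt{\alpha_k}.$$
The variables $\zeta_k:=\zeta_k(0)$ are martingale differences with $\|\zeta_k\|_{\bar q|k}\le C$ and stationary covariance $\Sigma_b$. For small $\alpha_0$, we have $|x_k|\le2|X_k|+C\alpha_k$. Substitution in (1) gives
$$X_{k+1}=X_k+\alpha_k\big(F(X_k)+\zeta_k+a_k\big)+\varrho_k, \tag{13}$$
where $a_k=A_k+\zeta_k(x_k)-\zeta_k$ and
$$\varrho_k=\alpha_k\big(F(x_k)-F(X_k)\big)+\alpha_{k+1}\hat g(x_{k+1},w_k)-\alpha_k\hat g(x_k,w_k).$$
The Lipschitz bounds and $\alpha_k-\alpha_{k+1}\le\chi\alpha_k^2$ show that
$$\mathbb E[a_k\mid\mathcal F_k]=0,\qquad \|a_k\|_{q|k}\le C(|X_k|+\alpha_k),\qquad \|\varrho_k\|_{q|k}\le C\alpha_k^2(1+|X_k|).$$
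By Lemma B.1, for $l$ in a window $[i,j]$,
$$\|X_l\|_{q|i}\le C(|X_i|+\sqrt{\alpha_i}). \tag{14}$$

**Linearization on a window.** Put $R(x)=F(x)-Jx$. By Assumption 2, $|R(x)|\le C|x|^{1+\delta'}$ for all $x$ and all $\delta'\in[0,\delta]$. Let $c_l=\sqrt{\alpha_l/\alpha_{l+1}}$. Then $c_l=1+O(\alpha_l)$ and $c_l(I+\alpha_lJ)=B_l+O(\alpha_l^2)$. Dividing (13) by $\sqrt{\alpha_{l+1}}$ gives
$$Y_{l+1}=B_lY_l+\sqrt{\alpha_l}\,\zeta_l+\sqrt{\alpha_l}\,a_l'+c_l\sqrt{\alpha_l}\,R(X_l)+\varrho_l'.$$
Here $a_l'=c_la_l+(c_l-1)\zeta_l$ has the same properties as $a_l$, and $\|\varrho_l'\|_{q|l}\le C\alpha_l^{3/2}(1+|X_l|)$. Unrolling over a window, we obtain
$$Y_j=\Psi_{i,j}Y_i+S_{i,j}+\mathcal R_{i,j},\qquad S_{i,j}=\sum_{l=i}^{j-1}\sqrt{\alpha_l}\,\Psi_{l+1,j}\zeta_l. \tag{15}$$

Burkholder's inequality gives $\|S_{i,j}\|_q\le C$. Together with (14), it bounds the conditional $L^q$ norm of the contribution of the $a_l'$ by $C(|X_i|+\sqrt{\alpha_i})$. The contribution of the $\varrho_l'$ obeys the same bound by the triangle inequality. So does $y_j-Y_j=-\sqrt{\alpha_j}\,\hat g(x_j,w_{j-1})$. For the terms $R(X_l)$, use (14) and $\sum_l\sqrt{\alpha_l}\le C\alpha_i^{-1/2}$. Whenever $s\ge1$ and $(1+\delta')s\le q$, this yields
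$$\|\mathcal R_{i,j}\|_s+\|y_j-Y_j\|_s\le C\sqrt{\alpha_i}\,(1+\|Y_i\|_s)+C\alpha_i^{-1/2}\big(\sqrt{\alpha_i}+\|X_i\|_{(1+\delta')s}\big)^{1+\delta'}. \tag{16}$$

**Gaussian approximation on a window.** We use two known bounds for a sum $S=\sum_l\Xi_l$ with covariance $I$.

- If the $\Xi_l$ are independent and centered, then $W_1(S,Z)\le C_d\sum_l\mathbb E|\Xi_l|^3$ [Rai18].
- Suppose that $\Xi_l=H_l\zeta_l$ with deterministic matrices $H_l$, that the chain is stationary and uniformly ergodic, and that $\bar q>2s'\ge4$. With $h_l=\|\Xi_l\|_{\bar q}$, [ZX26a, Theorem 1] gives
$$W_{s'}(S,Z)\le C\Big(1+\big(\textstyle\sum_lh_l^2\big)^{1/4}\Big)\big(\textstyle\sum_lh_l^4\big)^{1/2}.$$
The constant depends only on $d$, $s'$, $\bar q$ and the ergodicity constants.

Under stationarity, $S_{i,j}$ has covariance $\Lambda_{i,j}=\Sigma_j-\Psi_{i,j}\Sigma_i\Psi_{i,j}^T$. Its eigenvalues are comparable to $(j-i)\alpha_i$. Each summand of $\Lambda_{i,j}^{-1/2}S_{i,j}$ therefore has $L^{\bar q}$ norm at most $C(j-i)^{-1/2}$. Under $\mathbf M(s)$, one of the two bounds applies, the second with $s'=\max(s,2)$. It gives $W_s(S_{i,j},\mathcal N(0,\Lambda_{i,j}))\le C\sqrt{\alpha_i}$.

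The same estimate holds conditionally on $w_{i-1}=w$, uniformly in $w$. Indeed, by uniform ergodicity, this chain can be coupled with a stationary one so that they agree after a random number $T$ of steps with $\mathbb P(T\ge l)\le Ce^{-cl}$ [Tho00]. By Hölder's inequality, the two sums differ in $L^s$ by at most
$$C\sqrt{\alpha_i}\sum_{l\ge0}\mathbb P(T\ge l)^{1/s-1/\bar q}\le C\sqrt{\alpha_i}.$$

**Construction of the walk.** Add i.i.d. uniform variables $\upsilon_0,\dots,\upsilon_N$, independent of everything else. Let $\mathcal G_n=\mathcal F_{k_n}\vee\sigma(\upsilon_0,\dots,\upsilon_n)$, with $\mathcal G_{-1}$ trivial. Generate $G_0\sim\mathcal N(0,\Sigma_0)$ from $\upsilon_0$, and put $E_0=Y_0-G_0$. The bound on $E_0$ follows from $\|X_0\|_q\le C(D+\alpha_0)$.

For $n\ge1$, write $[i,j]=[k_{n-1},k_n]$. Choose an optimal coupling of $\mathcal N(0,\Lambda_{i,j})$ with the law of $S_{i,j}$ given $w_{i-1}$, measurably in $w_{i-1}$ [Vil09, Corollary 5.22]. Realize its Gaussian coordinate $G_n$ as a function of $(w_{i-1},S_{i,j},\upsilon_n)$. The conditional law of $G_n$ given $\mathcal G_{n-1}$ is $\mathcal N(0,\Lambda_{i,j})$, so $G_n$ is independent of $\mathcal G_{n-1}$. Also $\|S_{i,j}-G_n\|_s\le C\sqrt{\alpha_i}$.

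Set $E_n=S_{i,j}-G_n+\mathcal R_{i,j}$, and add $y_k-Y_k$ when $n=N$. The representation of $y_k$ follows from (15), and the covariance identity from the definition of $\Lambda_{i,j}$. Inequality (16) with $\delta'=\delta$ gives (6). ∎

### A.3 Proof of Theorem 4.3

Put $s=p$ and $\tau_k=(D+D^{q/s})\alpha_k^{-1/2}e^{-\mu t_k}$. Apply Lemma B.2 with $s_*=(1+\delta)s$, $\nu=\mu/(1+\delta)$ and $\beta=1/2$. Proposition 6.2 then gives, for $0\le n\le N$,
$$\|E_n\|_s\le C\big(\alpha_{k_n}^{\delta/2}+\tau_{k_n}\big).$$
Use (12) with $\lambda_1\in(\mu,\lambda)$, and (11) with $\beta=(1+\delta)/2$. We obtain
$$\sum_n|\Psi_{k_n,k}|\,\|E_n\|_s\le C\big(\alpha_k^{\delta/2}+\tau_k\big). \tag{17}$$
Since $\sum_n\Psi_{k_n,k}G_n\sim\mathcal N(0,\Sigma_k)$, this proves (5). ∎

### A.4 Proof of Theorem 4.1

Multiply the $n$-th step of the walk in Proposition 6.2 by $\Sigma_k^{-1/2}\Psi_{k_n,k}$. The resulting walk has sum $\bar y_k$ and satisfies $\Gamma_N=I$. With $\omega_n=|\Sigma_k^{-1/2}\Psi_{k_n,k}|$, its parameters obey
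$$e_n\le\omega_n\|E_n\|_s,\qquad \sigma_n\le\omega_n|\Sigma_{k_n}|^{1/2}.$$
It suffices to prove that $\eta_r\le C\epsilon_k^{(r)}$, where $\eta_1:=2\bar e$. The conclusion then follows from the direct coupling if $r=1$, and from Theorem 6.1 if $r\ge2$. Put $s_*=(1+\delta)s$.

**Case $\xi<1$.** Here $\Sigma_k\succeq cI$, so (17) at exponent $s$ gives $\bar e\le C(\alpha_k^{\delta/2}+\tau_k)$. Since $\sigma_n\le1$, this settles the cases $r=1$ and $\tau_k\ge1$. Assume now that $r\ge2$ and $\tau_k<1$.

By (11) and (12), $\Sigma_j-\Psi_{0,j}\Sigma_0\Psi_{0,j}^T\preceq CI$. Thus $\sigma_0\le C\tau_k$ and $\sigma_n\le C(\omega_n+\tau_k)$. For $n\ge1$ and $i=k_{n-1}$, Lemma B.2 with $\nu=\mu$ and $\beta=1/2$ gives $\|Y_i\|_{s_*}\le C(1+\tau_i)$. By (12) with $\lambda_1>\mu$,
$$\omega_n(1+\tau_i)\le Ce^{-c(t_k-t_i)}.$$
The $\omega_n$ are bounded and $r\ge1+\delta$. So (6) and (11) give
$$\sum_{n\ge1}e_n\omega_n^{r-1}\le C\sum_{n\ge1}\alpha_{k_{n-1}}^{\delta/2}\big(\omega_n(1+\tau_{k_{n-1}})\big)^{1+\delta}\le C\alpha_k^{\delta/2}.$$
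Hence $\eta_r\le C(\alpha_k^{\delta/2}+\bar e\,\tau_k^{r-1}+\bar e^{\,r})\le C(\alpha_k^{\delta/2}+\tau_k^r)$.

**Preparation for $\xi=1$.** Now $B_l=I+H/\bar l$, where $H=\alpha J+I/2$. Expanding the matrix logarithm gives
$$\Psi_{j,k}=e^{uH}O_{j,k},\qquad u=\log(\bar k/\bar j),$$
where $O_{j,k}$ commutes with $H$ and $|O_{j,k}^{\pm1}|\le C$. Thus $|\Psi_{j,k}|\le Ce^{-\theta u}(1+u)^{m-1}$. Put $u_n=\log(\bar k/\bar k_n)\in[0,\log\bar k]$. Each unit interval contains a bounded number of the $u_n$, since $t_j=\alpha\log(\bar j/K)+O(1)$.

**Case $\xi=1$, $\theta>0$.** We have $cI\preceq\Sigma_k\preceq CI$ for $k\ge1$. Apply Lemma B.2 with $\beta=1/2$ and $1/(2\alpha)<\nu<\min(\lambda,q\gamma/s_*)$. It gives $\|Y_i\|_{s_*}\le C$ on the grid, so $\|E_n\|_s\le C\bar k_n^{-\delta/2}$. Since $\sum_n\bar k_n^{-\delta/2}\le C$, Hölder's inequality bounds $\bar e^{\,r}$ by $C\sum_n\omega_n^r\bar k_n^{-\delta/2}$. Therefore
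$$\eta_r\le C\sum_n\omega_n^r\,\bar k_n^{-\delta/2}\le C\bar k^{-\delta/2}\sum_ne^{(\delta/2-r\theta)u_n}(1+u_n)^{r(m-1)}.$$
For each sign of $\delta/2-r\theta$, the right side is at most $C\epsilon_k^{(r)}$.

**Case $\xi=1$, $\theta=0$.** Apply Lemma B.2 with $\beta=(2+\delta)/(4+4\delta)<1/2$ and $\beta/\alpha<\nu<\lambda$. Then (6) gives $\|E_n\|_s\le C\bar k_n^{-\delta/4}$. We claim that
$$\omega_n^2\le C/(1+u_n). \tag{18}$$
For $u_n\le1$, this follows from $\Sigma_k\succeq cI$. Otherwise, put $j=k_n$. Then $\omega_n^{-2}$ is the least eigenvalue of
$$\Psi_{j,k}^{-1}\Sigma_k\Psi_{j,k}^{-T}\succeq\sum_{l=j}^{k-1}\alpha_l\Psi_{j,l+1}^{-1}\Sigma_b\Psi_{j,l+1}^{-T}\succeq c\int_0^{u_n}e^{-tH}e^{-tH^T}dt.$$
Split $H^T=H_1+H_2$ into commuting semisimple and nilpotent parts. Since $|e^{tH_1}|\le C$ for $t\ge0$, we have $|e^{-tH^T}v|\ge c|e^{-tH_2}v|$. The function $t\mapsto e^{-tH_2}v$ is a polynomial of degree below $d$, with value $v$ at $0$. Rescaling to $[0,1]$ and using equivalence of norms gives $\int_0^{u_n}|e^{-tH_2}v|^2dt\ge cu_n|v|^2$. This proves (18).

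Finally, $\log\bar k\le C(1+u_n)\log\bar k_n$ and $|\Sigma_{k_n}|\le C(\log\bar k_n)^{2m-1}$. It follows that
$$e_n\le C(\log\bar k)^{-1/2}\,\bar k_n^{-\delta/4}(\log\bar k_n)^{1/2},\qquad \sigma_n\le C(\log\bar k)^{-1/2}(\log\bar k_n)^m.$$
Summing over $n$ gives $\eta_r\le C(\log\bar k)^{-r/2}$. ∎

### A.5 Proof of Corollary 4.2

Since $\Sigma_k^{\pm1}$ are bounded, we may work with $\bar y_k$. By A.4, $\|\bar y_k\|_{rp}\le C$. Moments and cumulants are polynomials in one another, so
$$\mathsf M_{r-1}(\bar y_k,\mathcal N_k^{(3)})\asymp\sum_{l=3}^{r-1}|\kappa_l(\bar y_k)|.$$
The upper bound now follows from (4).

Conversely, $2(r-2)\le rp$, so the Cauchy–Schwarz inequality gives $\mathsf M_{r-1}(\bar y_k,\mathcal N_k^{(3)})\le CW_2(\bar y_k,\mathcal N_k^{(3)})$. Replacing two laws by the Gaussians with the same means and covariances cannot increase their $W_2$ distance [Gel90]. Hence $W_2(\bar y_k,\mathcal N_k^{(3)})\le2W_2(\bar y_k,\mathcal N)\le2W_p(\bar y_k,\mathcal N)$ for every Gaussian $\mathcal N$. ∎

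### A.6 Proof of Proposition 4.4

Throughout, $M_k=b_k$ is i.i.d. $\mathcal N(0,1)$ and $\beta_k=c_k(1-\lambda\alpha_k)$. Thus $1-\lambda\alpha_k\le\beta_k\le B_k$ and $\beta_k=B_k+O(\alpha_k^2)$.

In the first two regimes of part 1, Theorem 4.1 with large $q$ gives an upper bound of the claimed order in $W_4$, for large $k$. It also bounds $\|\bar y_k\|_4$. By Lemma B.3, it then suffices to bound $|\kappa_r(\bar y_k)-\mathbf 1_{r=2}|$ from below.

**Part 1, when $\xi<1$ or $\theta>0$.** Let $y_0\sim\mathcal N(0,1)$ and
$$F(x)=-\lambda x+\vartheta\phi(x),\qquad \phi(x)=(1+\delta)\int_0^x\min(1,u_+^\delta)\,du,$$
where $\vartheta>0$ is small. Since $0\le\phi(x)\le2|x|$, Assumption 1 holds with $\Phi(x)=x^2$ and $\gamma=\lambda-2\vartheta$. Put $\phi_k(y)=\alpha_k^{-(1+\delta)/2}\phi(\sqrt{\alpha_k}\,y)$. Then
$$y_{k+1}=\beta_ky_k+c_k\vartheta\alpha_k^{1+\delta/2}\phi_k(y_k)+c_k\sqrt{\alpha_k}\,b_k.$$

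Let $z_k$ solve the same recursion with $\vartheta=0$ and $z_0=y_0$. With $\lambda_0=(\lambda-\chi_\infty/2)/2>0$, we have $\beta_k\le1-\lambda_0\alpha_k$. So $z_k$ is a centered Gaussian whose variance $v_k$ lies in $[c,C]$. Moreover,
$$\|y_{k+1}-z_{k+1}\|_6\le(1-\lambda_0\alpha_k)\|y_k-z_k\|_6+4\vartheta\alpha_k\|y_k\|_6.$$
For $\vartheta\le\lambda_0/8$, induction gives $\|y_k-z_k\|_6\le C\vartheta$. These constants do not depend on $\vartheta$ or $\alpha_0$.

Define $\mathsf K_1(y)=\mathbb E\phi_k(y)$, and $\mathsf K_r(y)=\operatorname{Cov}((y-\mathbb Ey)^{r-1},\phi_k(y))$ for $r=2,3$. Gaussian integration by parts gives
$$\mathsf K_r(z_k)=v_k^{r-1}\,\mathbb E\phi_k^{(r-1)}(z_k)\ge c.$$
The inequality holds because $\phi_k,\phi_k',\phi_k''$ are nonnegative and $\phi_k(y)=y^{1+\delta}$ on $(0,1)$. Since $|\phi_k'(y)|\le2|y|^\delta$, Hölder's inequality gives $|\mathsf K_r(y_k)-\mathsf K_r(z_k)|\le C\vartheta$. Fix $\vartheta$ so small that $\mathsf K_r(y_k)\ge c/2$.

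Let $\Delta_k=\kappa_r(y_k)-\mathbf 1_{r=2}\Sigma_k$, so that $\Delta_0=0$. By multilinearity of cumulants and the sixth moment bound,
$$\Delta_{k+1}=B_k^r\Delta_k+r\beta_k^{r-1}c_k\vartheta\alpha_k^{1+\delta/2}\mathsf K_r(y_k)+O(\alpha_k^2)\ge B_k^r\Delta_k+c\alpha_k^{1+\delta/2},$$
provided that $\alpha_0$ is small. Therefore
$$\Delta_k\ge c\sum_{j<k}\alpha_j^{1+\delta/2}\Psi_{j+1,k}^r.$$
For $\xi<1$, the last window contributes at least $c\alpha_k^{\delta/2}$. For $\xi=1$, the sum is at least $c\sum_{j<k}\bar j^{-1-\delta/2}(\bar j/\bar k)^{r\theta}\ge c\epsilon_k^{(r)}$. Since $\Sigma_k\asymp1$, the claim follows.

**Part 1, when $\xi=1$ and $\theta\le0$.** Take $F(x)=-\lambda x$, and let $y_0$ be Bernoulli$(1/3)$. Its first three cumulants are $1/3$, $2/9$ and $2/27$. The iterate $y_k$ equals $\pi_ky_0$ plus an independent centered Gaussian, where $\pi_k=\prod_{l<k}\beta_l\asymp\bar k^{-\theta}$.

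If $\theta=0$, then $B_l=1$ and $\Sigma_k=1/3+t_k\asymp\log\bar k$. Both $\kappa_1(y_k)$ and $\kappa_3(y_k)$ are bounded below by a positive constant. For large $K$,
$$\operatorname{Var}y_k\le2/9+t_k+\alpha\sum_l\bar l^{-2}\le\Sigma_k-1/18.$$
So $|\kappa_r(\bar y_k)-\mathbf 1_{r=2}|\ge c(\log\bar k)^{-r/2}$ for $r=1,2,3$.

If $\theta<0$, then $\Sigma_k\asymp\pi_k^2$, and $y_k/\pi_k$ converges in $L^2$ to $y_0$ plus an independent Gaussian. The limit has a nonzero third cumulant. The Gaussian family is closed in $W_1$, so the distance from $\bar y_k$ to this family is eventually bounded below.

**Part 2.** Let $F(x)=-\gamma x-(\lambda-\gamma)\max(-1,\min(x,1))$, and suppose that (5) holds. Fix $t>0$ and a bounded $x_0$ with $D=1$. Put $\alpha=t/k$, multiply (5) by $\sqrt\alpha$, and let $k\to\infty$. By Gronwall's inequality, $x_k$ converges in $L^p$ to the solution $x(t)$ of $\dot x=F(x)$. Also $\alpha\Sigma_k\to e^{-2\lambda t}\|x_0\|_2^2$. Hence
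$$W_p\big(x(t),e^{-\lambda t}\|x_0\|_2Z\big)\le Ce^{-\mu t}.$$
For $x_0=1$, the left side is at least $e^{-\lambda t}$. This forces $\mu\le\lambda$.

Next, let $x_0=e^{\gamma t}$ with probability $e^{-q\gamma t}$, and $x_0=0$ otherwise. Started from $e^{\gamma t}$, the flow needs time at least $t-\gamma^{-1}\log(\lambda/\gamma)$ to reach $1$. On that event, $x(t)\ge(\gamma/\lambda)^{\lambda/\gamma}$. The left side is therefore at least $ce^{-q\gamma t/p}-Ce^{-\lambda t}$. If $q\gamma/p<\lambda$, letting $t\to\infty$ forces $\mu\le q\gamma/p$. ∎

### A.7 Proof of Corollary 5.1

By (9) and $|\mathbb E\bar y_k|\le\bar e\le\eta_r^{1/r}$, the variable $G=\langle\mathcal N_k^{(r)},u\rangle$ has bounded mean and variance in $[1/2,2]$. Under an optimal coupling, Markov's inequality bounds the difference of the two tails by
$$(C\epsilon/h)^p+\mathbb P(|G-a|\le h)$$
for every $h>0$. Take $h=\epsilon^{p/(p+1)}(1+|a|)/2$. The first term then has the stated order. So does the second, because the density of $G$ on $[a-h,a+h]$ is at most $Ce^{-ca^2}$. ∎

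## Appendix B. Auxiliary Lemmas

**Lemma B.1.** For every $\gamma'\in(0,\gamma)$ and small $\alpha_0$, the recursion (13) satisfies
$$\mathbb E[\Phi(X_{k+1})^{q/2}\mid\mathcal F_k]\le(1-q\gamma'\alpha_k)\Phi(X_k)^{q/2}+C\alpha_k^{1+q/2}.$$

*Proof.* Abbreviate $\Phi=\Phi(x)$. The quadratic $v\mapsto\Phi+\langle\nabla\Phi,v\rangle+\frac L2|v|^2$ dominates $\Phi(x+v)\ge0$. Hence $|\nabla\Phi|^2\le2L\Phi$, and the quadratic equals $|z+(\sqrt{L/2}\,v,0)|^2$ for some $z\in\mathbb R^{d+1}$ with $|z|^2=\Phi$. Taylor's formula for $|\cdot|^q$ gives
$$\Phi(x+v)^{q/2}\le\Phi^{q/2}+\tfrac q2\Phi^{q/2-1}\langle\nabla\Phi,v\rangle+C\big(\Phi^{q/2-1}|v|^2+|v|^q\big).$$
Take $x=X_k$ and $v=X_{k+1}-X_k$. By (13), $\mathbb E[v\mid\mathcal F_k]=\alpha_kF(X_k)+O(\alpha_k^2(1+|X_k|))$ and $\|v\|_{q|k}\le C\alpha_k(1+|X_k|)$. The conditional expectation of the right side is therefore at most
$$(1-q\gamma\alpha_k+C\alpha_k^2)\Phi^{q/2}+C\alpha_k^2\Phi^{q/2-1}+C\alpha_k^q.$$
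Young's inequality gives $\alpha_k\Phi^{q/2-1}\le\varepsilon\Phi^{q/2}+C_\varepsilon\alpha_k^{q/2}$. Choose $\varepsilon$ and $\alpha_0$ small. ∎

**Lemma B.2.** Let $1\le s_*\le q$, $0<\beta\le1/2$ and $\beta\chi_\infty<\nu<\min(\lambda,q\gamma/s_*)$. At every point $i=k_n$ of the untruncated grid,
$$\|X_i\|_{s_*}\le C\big(\alpha_i^\beta+(D+D^{q/s_*})e^{-\nu t_i}\big).$$

*Proof.* For $s\in[s_*,q]$, put
$$f_s(i)=\alpha_i^{\beta s_*/s}+(D+D^{q/s})e^{-\nu s_*t_i/s}.$$
We prove $\|X_i\|_s\le Cf_s(i)$ along a finite decreasing sequence of exponents from $q$ to $s_*$, with successive ratios at most $1+\delta$.

For $s=q$, iterate Lemma B.1 with $\gamma'=\nu s_*/q$. The claim follows from $\|X_0\|_q\le C(D+\alpha_0)$, the inequality $q/2\ge\beta s_*$, and (11).

Suppose that the claim holds at $(1+\delta')s$, where $0<\delta'\le\delta$. Note that $\sqrt{\alpha_i}\le f_{s'}(i)$ for every $s'\ge s_*$, and that $f_{(1+\delta')s}^{1+\delta'}\le Cf_s$. Let $u_n$ be the $L^s$ norm of $|Y_{k_n}|_*$, and put $i=k_{n-1}$. By (12), (15) and (16),
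$$u_n\le\big(\psi_{i,k_n}+C\sqrt{\alpha_0}\big)u_{n-1}+C\alpha_i^{-1/2}f_s(i).$$
Here we choose $\nu<\lambda_2<\lambda_1<\lambda$. Since $\psi_{i,k_n}\ge e^{-2\lambda_1}$ and $t_{k_n}-t_i\ge1$, the coefficient of $u_{n-1}$ is at most $\psi_{i,k_n}e^{(\lambda_1-\lambda_2)(t_{k_n}-t_i)}$ for small $\alpha_0$. Unrolling, and using (12) and then (11), gives
$$\|X_{k_n}\|_s\le Ce^{-\lambda_2t_{k_n}}(D+\alpha_0)+C\sum_{l<n}e^{-\lambda_2(t_{k_n}-t_{k_l})}f_s(k_l)\le Cf_s(k_n).\qquad∎$$

**Lemma B.3.** Let $r\in\{1,2,3\}$ and $0<\epsilon\le B$. Let $Y$ be a real random variable with $\|Y\|_4\le B$ and $|\kappa_r(Y)-\mathbf 1_{r=2}|\ge\epsilon/B$. Suppose that $W_4(Y,\mathcal N_*)\le B\epsilon$ for some Gaussian $\mathcal N_*$. Then $W_1(Y,\mathcal N)\ge c(B)\epsilon$ for every $\mathcal N\in\mathfrak G_r$.

*Proof.* We may assume that $W_1(Y,\mathcal N)\le\epsilon$. Couple all three variables by their quantile functions. This coupling is optimal for every $W_p$ at once. The difference $\mathcal N-\mathcal N_*$ is then Gaussian, so
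$$\|\mathcal N-\mathcal N_*\|_4\le C\|\mathcal N-\mathcal N_*\|_1\le C\epsilon.$$
Thus $\|Y-\mathcal N\|_4\le C\epsilon$. Since $\kappa_r(\mathcal N)=\mathbf 1_{r=2}$, the Cauchy–Schwarz inequality and interpolation give
$$\epsilon/B\le C\|Y-\mathcal N\|_2\le C\|Y-\mathcal N\|_1^{1/3}\|Y-\mathcal N\|_4^{2/3}\le C\,W_1(Y,\mathcal N)^{1/3}\epsilon^{2/3}.\qquad∎$$
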